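# Learning-Augmented $k$-means Without Approximation Loss: Paying for Label Errors in Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$-means on $m$ points in $\mathbb{R}^d$, given predicted labels with at most an $\alpha$ fraction of false positives and false negatives per cluster. Existing algorithms for this model lose a factor $1+O(\alpha)$ in cost. We show that this loss can be moved entirely from the cost to the number of centers, and we determine the exchange rate up to a constant factor.

Let $\mathrm{OPT}_j$ be the optimal cost with $j$ centers, and let $\alpha<1/20$. We give a deterministic polynomial-time algorithm that outputs $k$ centers of cost at most $\mathrm{OPT}_{k-\lceil 20\alpha k\rceil}$, with no approximation factor. A second algorithm runs in time $\tilde O(md)$ and gives the same guarantee with $O(\alpha\log(1/\alpha))$ in place of $20\alpha$. We also obtain a polynomial-time approximation scheme for $\mathrm{OPT}_k$ that opens $k+\lceil 20\alpha k\rceil$ centers, regardless of the accuracy. Conversely, we prove that a slack of $\Omega(\alpha k)$ centers is necessary for either kind of guarantee unless P = NP. No assumption is made on the data.

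## 1 INTRODUCTION

The $k$-means problem is the standard model of center-based clustering. Its input is a set $P$ of $m$ points in $\mathbb{R}^d$, and it asks for $k$ centers that minimize the total squared distance from the points to their nearest centers. The problem is APX-hard (Awasthi et al., 2015), and the best published polynomial-time ratio is $3+\ln 2+\epsilon$ (Anand et al., 2026). One way around the hardness is to open more centers: $O(k\log(1/\epsilon))$ centers suffice for cost $(1+\epsilon)\mathrm{OPT}_k$ (Makarychev et al., 2016). A small surplus is not enough. For every constant $b<1.1$, there is no approximation scheme with $bk$ centers unless P = NP (Bhattacharya et al., 2020).

Another way around the hardness is to use predictions. Gamlath et al. (2022) studied clustering from randomly or adversarially perturbed labels. Ergun et al. (2022) introduced the model used here, in which each predicted cluster agrees with an optimal cluster up to an error rate $\alpha$, and obtained ratio $1+20\alpha$. Nguyen et al. (2023) improved the ratio to $1+5\alpha+O(\alpha^2)$ and handled every $\alpha<1/2$. Huang et al. (2025) obtained essentially the same ratio in time linear in the data size, and asked whether better guarantees are possible at that speed. Cheng et al. (2026) gave a faster algorithm for the $k$-median version.

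All these guarantees charge a constant multiple of $\alpha$ times the *whole* optimal cost. In high dimension, most of that cost can be noise that no choice of centers removes, and the guarantee then says little. For example, the reference costs that Huang et al. (2025) computed heuristically for CIFAR10 fall by less than 8% when $k$ is doubled, while the best ratio above permits a loss of 67% at $\alpha=0.1$. The weakness is not only in the analysis: coordinate-wise algorithms can return $k$ centers that are worse than a *single* center (Proposition 1). This raises the question of whether a good predictor allows us to match an optimal cost outright, with nearly the same number of centers.

### 1.1 OUR CONTRIBUTION

We answer this question affirmatively. The main observation is that label errors can be amplified into gains. If an $\alpha$ fraction of a cluster displaces its mean enough to raise the cost by $L$, then a separate center for that fraction saves about $L/\alpha$. The damage in $k$ clusters is therefore worth only $O(\alpha k)$ centers.

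The difficulty is to find centers whose errors are all of this kind. We first propose Constrained-Lloyd, which runs Lloyd's method over the partitions that stay close to the predictor. It converges geometrically to cost at most
$$\mathrm{OPT}_k+O(\alpha)\,(\mathrm{OPT}_k-\mathrm{OPT}_{2k}).$$
This implies ratio $1+O(\alpha)$, and it also implies cost at most $\mathrm{OPT}_{k-\lceil20\alpha k\rceil}$ (Theorem 1). To reduce the running time, we propose Spectral-Filtering, which takes near-linear time and loses a factor $\log(1/\alpha)$ (Theorem 2). To compete with $\mathrm{OPT}_k$ itself, we propose Greedy-Completion, which adds a few centers to either solution (Theorem 3). Finally, we show that the order $\alpha k$ is optimal (Theorem 4).

Table 1 compares the results. For $\alpha<1/200$ and large $k$, our approximation scheme opens fewer than $1.1k$ centers, so the predictor breaks the barrier of Bhattacharya et al. (2020). We do not improve the worst-case constant in the ratio $1+O(\alpha)$ with exactly $k$ centers.

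Table 1: Guarantees for $k$-means. Here $c>0$ is an absolute constant and $0<\beta\le1$.

| Methods and References | Centers | Cost | Label Error Range | Time |
|---|---|---|---|---|
| Makarychev et al. (2016) | $O(k\log\frac1\epsilon)$ | $(1+\epsilon)\mathrm{OPT}_k$ | no predictor | polynomial for fixed $\epsilon$ |
| Ergun et al. (2022) | $k$ | $(1+20\alpha)\mathrm{OPT}_k$ | $[\frac{10\log m}{\sqrt m},\frac17]$ | $O(md\log m)$ |
| Nguyen et al. (2023) | $k$ | $(1+5\alpha+O(\alpha^2))\mathrm{OPT}_k$ | $[0,\frac12)$ | $O(md\log m)$ |
| Huang et al. (2025) | $k$ | $(1+(5+\epsilon)\alpha+O(\alpha^2))\mathrm{OPT}_k$ | $[0,\frac12)$ | $O(\epsilon^{-1}md\log(kd))$ |
| Theorem 1 | $k$ | $\mathrm{OPT}_{k-\lceil20\alpha k\rceil}$ | $[0,\frac1{20})$ | polynomial |
| Theorem 2 | $k$ | $\mathrm{OPT}_{k-\lceil O(\alpha k\log(1/\alpha))\rceil}$ | small constant | $\tilde O(md)$ |
| Theorem 3(a) | $k+\lceil20\alpha k\rceil$ | $(1+\epsilon)\mathrm{OPT}_k$ | $(0,\frac1{20}]$ | $d\,m^{O(1+\alpha/\epsilon)}$ |
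| Theorem 3(b) | $k+\lceil\beta k\rceil$ | $(1+O(\frac{\alpha^2}{\beta}\log^2\frac1\alpha))\mathrm{OPT}_k$ | $(0,\frac14]$ | polynomial |
| Theorem 4 | $k+\lfloor c\alpha k\rfloor$ | $(1+c\alpha)\mathrm{OPT}_{k-\lfloor c\alpha k\rfloor}$ | $(0,\frac12)$ | NP-hard |

## 2 PRELIMINARIES

We follow the notation of Huang et al. (2025). Point sets may contain repeated points. We write $\delta(p,q)$ for Euclidean distance, $\overline X$ for the mean of $X$, and $\delta^2(X,C)=\sum_{p\in X}\min_{c\in C}\delta^2(p,c)$. For a partition $T=(T_1,\dots,T_k)$ of $P$, let $\mathrm{cost}(T)=\sum_i\delta^2(T_i,\overline{T_i})$. Matrix norms are operator norms, and $\tilde O$ hides logarithmic factors in $m$, $d$ and $1/(1-2\alpha)$. Throughout,
$$D=\mathrm{OPT}_k-\mathrm{OPT}_{2k}.$$

**Learning-Augmented $k$-means Problem.** We are given $P$, a number $\alpha$, and a partition $(P_1,\dots,P_k)$ of $P$ with sizes $m_i=|P_i|\ge1$. We are promised that some optimal partition $P^*=(P_1^*,\dots,P_k^*)$ satisfies
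$$|P_i\cap P_i^*|\ge(1-\alpha)\max\{|P_i|,|P_i^*|\}\qquad\text{for all } i\in[k].$$
Let $c_i^*=\overline{P_i^*}$ and $Q_i=P_i\cap P_i^*$.

We use three standard facts.

**Lemma 1** (folklore) *For every nonempty $X$ and every $c\in\mathbb{R}^d$, $\delta^2(X,c)=\delta^2(X,\overline X)+|X|\,\delta^2(c,\overline X)$.*

**Lemma 2** (Inaba et al. (1994)) *If $z$ is the mean of $s$ independent uniform samples from $X$, then $E[\delta^2(X,z)]=(1+1/s)\,\delta^2(X,\overline X)$.*

A *greedy step* over a finite candidate set $Y$ adds to the current centers a point of $Y$ that lowers the cost the most. The next lemma is the usual analysis of greedy selection (Nemhauser et al., 1978; Liberty & Sviridenko, 2017).

**Lemma 3** *Suppose that $\delta^2(P,C)\le F$, and that some $Z\subseteq Y$ has $|Z|\le2k$ and $\delta^2(P,Z)\le U$. After $t$ greedy steps from $C$, the cost is at most $\lambda F+(1-\lambda)U$ for every $\lambda\in[e^{-t/(2k)},1]$.*

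**Corollary 1** *If $\rho\ge0$ and $t$ is an integer with $2k\ln(1+\rho)\le t<k$, then $\mathrm{OPT}_k+\rho D\le\mathrm{OPT}_{k-t}$.*

It therefore suffices to bound the excess cost by a small multiple of $D$. Lemma 3, Corollary 1 and all later statements are proved in the Appendix.

## 3 THE CONSTRAINED-LLOYD ALGORITHM

The idea of the algorithm is to use the predictor as a constraint on the partition. Call a partition $T$ of $P$ *admissible* if, for every $i$,
$$|P_i\setminus T_i|\le\alpha m_i\qquad\text{and}\qquad|T_i\setminus P_i|\le\frac{\alpha m_i}{1-\alpha}.$$
Algorithm 1 alternates between choosing the best admissible partition and recomputing the means.

Lloyd's method has been run with size constraints by Bradley et al. (2000), whose flow formulation we adapt, and with labeled seeds by Basu et al. (2002). Kumar & Kannan (2010) proved geometric convergence of Lloyd's method under a spectral separation condition. In our analysis the constraint makes separation unnecessary.

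---

**Algorithm 1** Constrained-Lloyd

**Input:** An instance $(P,k,d)$ and a predictor $(P_1,\dots,P_k)$ with error rate $\alpha\le1/8$.

**Output:** A set of $k$ centers.

1. For each $i\in[k]$, let $c_i$ be the coordinate-wise median of $P_i$.
2. **for** $r=1$ to $\lceil9\ln(m+1)\rceil+1$ **do**
   - Let $T^r$ be an admissible partition minimizing $\sum_i\delta^2(T_i^r,c_i)$.
   - Set $c_i=\overline{T_i^r}$ for each $i\in[k]$.
3. **return** $\{c_1,\dots,c_k\}$.

---

**Lemma 4** *The partition $P^*$ is admissible. Each $T^r$ can be found by one minimum-cost flow computation on a network with $O(mk)$ arcs.*

Previous analyses in this model bound the displacement of a mean by the cost of the cluster. We use a smaller quantity, the *splitting gain*
$$\gamma(X)=\delta^2(X,\overline X)-\min_{|C|\le2}\delta^2(X,C).$$

**Lemma 5** *For every nonempty $M\subseteq X$,*
$$\delta^2(\overline M,\overline X)\le\Big(\frac1{|M|}-\frac1{|X|}\Big)\gamma(X).$$
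*Every partition $T$ of $P$ into $k$ parts satisfies $\sum_i\gamma(T_i)\le\mathrm{cost}(T)-\mathrm{OPT}_{2k}$. Moreover, $\mathrm{OPT}_k\le mD$.*

Corresponding clusters of two admissible partitions share all but an $O(\alpha)$ fraction of their points. Applying Lemma 5 to their intersection gives the following bound, where
$$\theta=\frac{2\alpha(2-\alpha)}{(1-\alpha)(1-2\alpha)}.$$

**Lemma 6** *If $T$ is admissible, then $|P_i^*|\,\delta^2(c_i^*,\overline{T_i})\le\theta\,(\gamma(P_i^*)+\gamma(T_i))$ for every $i$.*

The algorithm never computes $\gamma(T_i)$. The second part of Lemma 5 controls it for us, since a partition of low cost cannot have a large total splitting gain. This yields a contraction.

**Lemma 7** *Let $\Delta_r=\mathrm{cost}(T^r)-\mathrm{OPT}_k$. Then $\Delta_1\le4\,\mathrm{OPT}_k$ and $\Delta_{r+1}\le\theta(\Delta_r+2D)$.*

Solving the recursion and applying Corollary 1 gives our first result.

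**Theorem 1** *Let $0\le\alpha\le1/8$ and $\rho_1=8\alpha/(1-7\alpha)$. Algorithm 1 is deterministic, runs in polynomial time, and returns $k$ centers $C$ with*
$$\delta^2(P,C)\le\mathrm{OPT}_k+\rho_1(\mathrm{OPT}_k-\mathrm{OPT}_{2k}).$$
*In particular, $\delta^2(P,C)\le\mathrm{OPT}_{k-\lceil20\alpha k\rceil}$ whenever $\lceil20\alpha k\rceil<k$.*

## 4 THE SPECTRAL-FILTERING ALGORITHM

Constrained-Lloyd compares every point with every center, and it needs $\alpha\le1/8$. In this section we process each predicted cluster separately, in near-linear time and for every $\alpha<1/2$.

The estimator must now control the splitting gain directly, although computing $\gamma$ is the NP-hard 2-means problem. We show that a spectral quantity can stand in for it once a few points are discarded. The proof follows the minimax argument that Steinhardt et al. (2018) used to find cores of resilient sets.

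**Lemma 8** *For every nonempty $X$ and every $\eta\in(0,1/2)$, some $X'\subseteq X$ with $|X'|\ge(1-2\eta)|X|$ satisfies*
$$\Big\|\sum_{p\in X'}(p-\overline X)(p-\overline X)^{\top}\Big\|\le2\pi\ln(1/\eta)\,\gamma(X).$$

This reduces the task to robust mean estimation. For weights $w_p\in[0,1]$, let $|w|=\sum_pw_p$, let $\overline w$ be the weighted mean, and let
$$A(w)=\sum_pw_p(p-\overline w)(p-\overline w)^\top.$$
We identify a set with its indicator weights. The parameters are
$$\eta=\frac{\alpha(1-2\alpha)}8,\qquad\alpha'=\alpha+4\eta,\qquad\xi=1-2\alpha'=(1-\alpha)(1-2\alpha),$$
$$\epsilon_1=\frac{\xi}{12},\qquad h=\lceil\log_2(2d)\rceil,\qquad R=\Big\lceil\frac{(2h+1)\ln(6md)}{\epsilon_1}\Big\rceil.$$

Algorithm 2 is assembled from known techniques: spectral filtering (Diakonikolas et al., 2017), sketched scores (Dong et al., 2019), a trace-power potential (Jambulapati et al., 2020; Diakonikolas et al., 2022), and the analysis of filters up to outlier fraction $1/2$ (Zhu et al., 2022). We give a full proof because we need a version that is not told the covariance bound.

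---

**Algorithm 2** Spectral-Filtering

**Input:** An instance $(P,k,d)$ and a predictor with error rate $0<\alpha<1/2$.

**Output:** A set of $k$ centers.

**for** $i\in[k]$ **do**

1. Let $x$ be the coordinate-wise median of $P_i$. Let $r_0$ be the $\lceil(1-\alpha')m_i\rceil$-th smallest distance from $x$ to a point of $P_i$.
2. Let $w$ be the indicator of the points of $P_i$ within distance $3\sqrt{m_i}\,r_0$ of $x$.
3. Repeat at most $R$ times, leaving the loop if $A(w)=0$:
   - Using a fresh Gaussian sketch, compute $\tau_p\in(1\pm\epsilon_1)\,\|A(w)^h(p-\overline w)\|^2$ for all $p\in P_i$.
   - Set $w_p^+=w_p\max\{0,1-u\tau_p\}$, with $u$ chosen so that $\sum_pw_p^+\tau_p=(1-4\epsilon_1)\sum_pw_p\tau_p$.
   - If $|w^+|<\xi m_i$, leave the loop. Otherwise set $w=w^+$.
4. Set $c_i=\overline w$.

**return** $\{c_1,\dots,c_k\}$.

---

**Lemma 9** *Suppose that all sketches are accurate. Then every $G\subseteq P_i$ with $|G|\ge(1-\alpha')m_i$ satisfies $m_i\,\delta^2(c_i,\overline G)\le400\,\alpha'\xi^{-2}\|A(G)\|$.*

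We apply Lemma 9 to the correctly labeled points of the set given by Lemma 8.

**Theorem 2** *Let $0<\alpha<1/2$ and $\rho_2=11000\,\alpha'\xi^{-2}\ln(1/\eta)$, so that $\rho_2=O(\alpha\log(1/\alpha))$ for $\alpha\le1/4$. Algorithm 2 runs in time $\tilde O(md/(1-2\alpha)^3)$. With probability at least $1-1/m$, its output $C$ satisfies*
$$|P_i^*|\,\delta^2(c_i,c_i^*)\le\rho_2\,\gamma(P_i^*)\qquad\text{for all }i.$$
*Consequently $\delta^2(P,C)\le\mathrm{OPT}_k+\rho_2D$, which is at most $\mathrm{OPT}_{k-\lceil2\rho_2k\rceil}$ whenever $\lceil2\rho_2k\rceil<k$.*

## 5 THE GREEDY-COMPLETION ALGORITHM

The first two algorithms use the splitting gains only in their analysis. To compete with $\mathrm{OPT}_k$, we must collect some of these gains. Algorithm 3 moves greedily toward a solution with $2k$ centers. It needs to close only an $O(\alpha)$ fraction of the gap to that solution, which is why the number of steps does not depend on $\epsilon$.

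---

**Algorithm 3** Greedy-Completion

**Input:** $P$, a set $C$ of $k$ centers, integers $t,s\ge1$, and a number $\omega>0$.

**Output:** A set of at most $k+t$ centers.

1. Let $Y$ consist of all points $(1-\omega)c+\omega z$, where $c\in C$ and $z$ is the mean of $s$ points of $P$, with repetition allowed.
2. Perform $t$ greedy steps over $Y$, starting from $C$.
3. **return** the resulting centers.

---

For $\omega=1$, Lemma 2 shows that $Y$ contains a nearly optimal set of $2k$ centers. The next lemma shows that even $s=1$ is useful when the candidates are pulled toward the existing centers.

**Lemma 10** *Let $s=1$, $C=\{c_1,\dots,c_k\}$, $W=\sum_i\delta^2(P_i^*,c_i)$ and $\Gamma=\sum_i\gamma(P_i^*)$. Some $Z\subseteq Y$ with $|Z|\le2k$ satisfies $\delta^2(P,Z)\le(1+\omega^2)W-2\omega\Gamma$.*

Combining these facts with Lemma 3 gives the following result. When Algorithm 2 is used, the bounds hold with its success probability.

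**Theorem 3** *(a) For all fixed $0<\alpha<1/2$ and $\epsilon>0$, one can find $k+t$ centers of cost at most $(1+\epsilon)\mathrm{OPT}_k$ in polynomial time. Here $t=\lceil2k\ln(1+\rho)\rceil$, where $\rho=\rho_1$ if $\alpha\le1/8$ and $\rho=\rho_2$ otherwise. For $\alpha\le1/20$, the algorithm is deterministic, $t\le\lceil20\alpha k\rceil$, and the time is $d\,m^{O(1+\alpha/\epsilon)}$.*

*(b) For $0<\alpha\le1/4$ and $0<\beta\le1$, one can find $k+\lceil\beta k\rceil$ centers of cost at most $\big(1+O(\alpha^2\log^2(1/\alpha)/\beta)\big)\mathrm{OPT}_k$ in time $\tilde O(k^2m^2d)$.*

## 6 LOWER BOUNDS

In this section, we show that $\Omega(\alpha k)$ centers of slack are necessary. We reduce from Max-Cut on simple 3-regular graphs, which is APX-hard (Berman & Karpinski, 1999; Alimonti & Kann, 2000). Thus there is a constant $\epsilon_0\in(0,1)$ such that, on such a graph with $n$ vertices, it is NP-hard to find a cut within $\epsilon_0n$ edges of the maximum.

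Our construction adds heavy points to the edge embedding of Awasthi et al. (2015). Let $(V,E)$ be the graph. Put $N_0=\max\{6,\lceil2/\epsilon_0\rceil\}$, $N=\max\{N_0,\lceil3/\alpha\rceil\}$ and $k=3n$. With orthonormal vectors $e_0$ and $(e_v)_{v\in V}$, the instance contains:

- a *core* of $N$ copies of $e_v$ for each vertex $v$;
- the point $(e_u+e_v)/2$ for each edge $uv$;
- a *pair* of points $12nj\,e_0$ and $(12nj+2)e_0$ for each $j\in[n]$.

An *orientation* $o$ gives each edge to one of its endpoints. Its *canonical partition* places each core together with the edges given to its vertex, and makes every point of a pair a singleton. The predictor is the canonical partition of an arbitrary orientation. If vertex $v$ receives $a_v$ edges, define
$$\Phi(o)=\sum_v\phi(a_v),\qquad\phi(a)=\frac{a(a+1)}{4(N+a)}.$$

**Lemma 11** *The canonical partition of $o$ has cost $|E|/2-\Phi(o)$. Conversely, given at most $k+r$ centers $C$ with $\delta^2(P,C)<50n^2$, one can find in polynomial time an orientation $o$ with $\delta^2(P,C)\ge|E|/2-\Phi(o)-3r/2$.*

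The function $\Phi$ penalizes *mixed* vertices, meaning those with $a_v\in\{1,2\}$. These correspond to uncut edges.

**Lemma 12** *A cut with $b$ uncut edges yields an orientation with at most $b$ mixed vertices. An orientation with $b$ mixed vertices yields, in polynomial time, a cut with at most $b$ uncut edges.*

**Theorem 4** *There is an absolute constant $c>0$ such that the following holds for every fixed $\alpha\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm returns, on every instance with a predictor of error rate $\alpha$, at most $k+r$ centers of cost at most $(1+c\alpha)\mathrm{OPT}_{k-r}$, where $r=\lfloor c\alpha k\rfloor$.*

Finally, coordinate-wise trimming gives no guarantee of our kind, whatever the slack.

**Proposition 1** *For all integers $k\ge2$ and $q\ge3$, there is an instance with an error-free predictor on which the algorithm of Nguyen et al. (2023), run with $\alpha=1/q$, returns centers of cost greater than $\mathrm{OPT}_1$.*

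## 7 CONCLUSION

We have shown that label errors at rate $\alpha$ are worth $\Theta(\alpha k)$ centers. With this much slack the approximation loss disappears, and with asymptotically less it cannot be removed unless P = NP. Two questions remain open: whether the factor $\log(1/\alpha)$ is needed in near-linear time, and whether $\epsilon$ can be removed from Theorem 3(a).

## REFERENCES

- P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.
- A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, and E. van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.
- P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop. The hardness of approximation of Euclidean $k$-means. *SoCG*, 2015.
- S. Basu, A. Banerjee, and R. Mooney. Semi-supervised clustering by seeding. *ICML*, 2002.
- P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.
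- A. Bhattacharya, D. Goyal, and R. Jaiswal. Hardness of approximation of Euclidean $k$-median. arXiv:2011.04221, 2020.
- P. Bradley, K. Bennett, and A. Demiriz. Constrained $k$-means clustering. Microsoft Research technical report, 2000.
- K. Cheng, S. Song, G. Mo, and H. Ding. Sample-and-Search: An effective algorithm for learning-augmented $k$-median clustering in high dimensions. arXiv:2603.10721, 2026.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.
- I. Diakonikolas, D. Kane, A. Pensia, and T. Pittas. Streaming algorithms for high-dimensional robust statistics. *ICML*, 2022.
- Y. Dong, S. Hopkins, and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.
- J. Ergun, Z. Feng, S. Silwal, D. Woodruff, and S. Zhou. Learning-augmented $k$-means clustering. *ICLR*, 2022.
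- B. Gamlath, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Approximate cluster recovery from noisy labels. *COLT*, 2022.
- J. Huang, Q. Feng, Z. Huang, Z. Zhang, J. Xu, and J. Wang. New algorithms for the learning-augmented $k$-means problem. *ICLR*, 2025.
- M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.
- A. Jambulapati, J. Li, and K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. *NeurIPS*, 2020.
- A. Kumar and R. Kannan. Clustering with spectral norm and the $k$-means algorithm. *FOCS*, 2010.
- E. Liberty and M. Sviridenko. Greedy minimization of weakly supermodular set functions. *APPROX*, 2017.
- K. Makarychev, Y. Makarychev, M. Sviridenko, and J. Ward. A bi-criteria approximation algorithm for $k$-means. *APPROX*, 2016.
- G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
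- T. Nguyen, A. Chaturvedi, and H. L. Nguyen. Improved learning-augmented algorithms for $k$-means and $k$-medians clustering. *ICLR*, 2023.
- J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- B. Zhu, J. Jiao, and J. Steinhardt. Robust estimation via generalized quasi-gradients. *Information and Inference*, 2022.

# A APPENDIX

## A.1 MISSING PROOFS IN SECTION 2

**Proof of Lemma 3.** Let $C'$ be the current centers. Adding the point of $Z$ nearest to $p$ lowers the cost of $p$ by at least $\delta^2(p,C')-\delta^2(p,Z)$, and adding a center never raises the cost of a point. Hence
$$\sum_{z\in Z}\big(\delta^2(P,C')-\delta^2(P,C'\cup\{z\})\big)\ge\delta^2(P,C')-U.$$
While the cost exceeds $U$, each greedy step therefore multiplies the excess over $U$ by at most $1-1/(2k)$. If $F>U$, the final cost is at most $U+e^{-t/(2k)}(F-U)\le\lambda F+(1-\lambda)U$. If $F\le U$, it is at most $F\le\lambda F+(1-\lambda)U$. $\square$

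**Proof of Corollary 1.** Apply Lemma 3 with $C$ an optimal set of $k-t$ centers, $Y=Z$ an optimal set of $2k$ centers, and $\lambda=1/(1+\rho)$. This gives $\mathrm{OPT}_k\le\lambda\,\mathrm{OPT}_{k-t}+(1-\lambda)\mathrm{OPT}_{2k}$, which rearranges to the claim. $\square$

## A.2 MISSING PROOFS IN SECTION 3

**Proof of Lemma 4.** The promise gives $|P_i\setminus P_i^*|\le\alpha m_i$ and $|P_i^*\setminus P_i|\le\frac{\alpha}{1-\alpha}|Q_i|\le\frac{\alpha m_i}{1-\alpha}$.

Build a network with a source, a sink, nodes $u_i,v_i$ for $i\in[k]$, and one node per point. Its arcs are:

- from the source to $u_i$, with capacity $\lfloor\alpha m_i\rfloor$;
- from $u_i$ to each $p\in P_i$, with capacity 1;
- from $p\in P_i$ to each $v_j$ with $j\ne i$, with capacity 1 and cost $\delta^2(p,c_j)-\delta^2(p,c_i)$;
- from $v_j$ to the sink, with capacity $\lfloor\alpha m_j/(1-\alpha)\rfloor$.

All other costs are zero. A unit of flow through $p$ and $v_j$ moves $p$ to cluster $j$. Integral flows of arbitrary value thus correspond to admissible partitions, and the cost of the flow is $\sum_i\delta^2(T_i,c_i)-\sum_i\delta^2(P_i,c_i)$. Since the capacities are integers, an integral minimum-cost flow can be found in polynomial time. $\square$

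**Proof of Lemma 5.** The first claim is trivial for $M=X$. Otherwise put $M'=X\setminus M$, so that $|M'|(\overline{M'}-\overline X)=-|M|(\overline M-\overline X)$. By Lemma 1, serving $M$ and $M'$ by their own means saves
$$|M|\,\delta^2(\overline M,\overline X)+|M'|\,\delta^2(\overline{M'},\overline X)=\frac{|M||X|}{|X|-|M|}\,\delta^2(\overline M,\overline X).$$
This is at most $\gamma(X)$, which proves the first claim.

Splitting every $T_i$ optimally gives at most $2k$ centers of cost at most $\mathrm{cost}(T)-\sum_i\gamma(T_i)$. This proves the second claim.

Applying the first claim to singletons gives $\delta^2(X,\overline X)\le|X|\gamma(X)$. Hence $\mathrm{OPT}_k\le m\sum_i\gamma(P_i^*)\le mD$. $\square$

**Proof of Lemma 6.** Write $S=P_i^*$ and $I=S\cap T_i$. By admissibility, $|I|\ge(1-2\alpha)m_i$ and
$$|S\setminus T_i|\le|P_i\setminus T_i|+|S\setminus P_i|\le\frac{\alpha(2-\alpha)}{1-\alpha}\,m_i.$$
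The same bound holds for $|T_i\setminus S|$. Thus $x=|S\setminus T_i|/|I|$ and $y=|T_i\setminus S|/|I|$ are both at most $\theta/2$. The triangle inequality through $\overline I$, Lemma 5 and the Cauchy–Schwarz inequality give
$$|S|\,\delta^2(\overline S,\overline{T_i})\le|S|\Big(\frac2{|I|}-\frac1{|S|}-\frac1{|T_i|}\Big)(\gamma(S)+\gamma(T_i)).$$
The coefficient equals $x+(1+x)\frac y{1+y}$. It is increasing in $x$ and $y$, and it equals $\theta$ at $x=y=\theta/2$. $\square$

**Proof of Lemma 7.** Let $c_1,\dots,c_k$ be the centers used to choose $T^r$. Since $P^*$ is admissible, Lemma 1 gives
$$\mathrm{cost}(T^r)\le\sum_i\delta^2(T_i^r,c_i)\le\sum_i\delta^2(P_i^*,c_i)=\mathrm{OPT}_k+\sum_i|P_i^*|\,\delta^2(c_i^*,c_i).\tag{1}$$

For $r=1$, each $c_i$ is a coordinate-wise median. In each coordinate, at least $m_i/2$ points of $P_i$ are at least as far from $c_i^*$ as $c_i$ is. Among them, the number lying in $P_i^*$ is at least
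$$(\tfrac12-\alpha)m_i\ge(\tfrac12-\alpha)(1-\alpha)|P_i^*|\ge|P_i^*|/4.$$
Summing over coordinates gives $|P_i^*|\,\delta^2(c_i^*,c_i)\le4\,\delta^2(P_i^*,c_i^*)$. Hence $\Delta_1\le4\,\mathrm{OPT}_k$.

In iteration $r+1$ the centers are $\overline{T_i^r}$. By (1), Lemma 6 and Lemma 5,
$$\Delta_{r+1}\le\theta\sum_i\big(\gamma(P_i^*)+\gamma(T_i^r)\big)\le\theta\big(D+\mathrm{cost}(T^r)-\mathrm{OPT}_{2k}\big)=\theta(2D+\Delta_r).\qquad\square$$

**Proof of Theorem 1.** The running time follows from Lemma 4. If $\alpha<1/(m+1)$, the only admissible partition is the predictor, which then equals $P^*$, and the output is optimal.

Assume $\alpha\ge1/(m+1)$. Since $\alpha\le1/8$, we have $\theta\le5/7$. The recursion of Lemma 7 has fixed point $\rho_0D$, where
$$\rho_0=\frac{2\theta}{1-\theta}=\frac{8\alpha-4\alpha^2}{1-7\alpha+4\alpha^2}\le\rho_1-4\alpha^2.$$
By Lemmas 7 and 5, $\Delta_r\le\rho_0D+\theta^{r-1}\cdot4mD$. In the last iteration $\theta^{r-1}\le(m+1)^{-3}$, so the second term is at most $4\alpha^2D$. This proves the first bound.

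If $\lceil20\alpha k\rceil<k$, then $\alpha\le1/20$. In this range, convexity gives $-\ln(1-7\alpha)\le20\alpha\ln(20/13)\le9\alpha$. Therefore
$$\ln(1+\rho_1)=\ln(1+\alpha)-\ln(1-7\alpha)\le10\alpha,\tag{2}$$
and Corollary 1 applies with $t=\lceil20\alpha k\rceil$. $\square$

## A.3 MISSING PROOFS IN SECTION 4

**Proof of Lemma 8.** Let $n=|X|$, $\gamma=\gamma(X)$ and $f_p=p-\overline X$. Lemma 5 gives $\|\sum_{p\in M}f_p\|^2\le\gamma|M|$ for every $M\subseteq X$. Splitting $M$ according to the sign of $\langle f_p,v\rangle$, we get
$$\sum_{p\in M}|\langle f_p,v\rangle|\le\|v\|\sqrt{2\gamma|M|}\qquad\text{for all }v\in\mathbb{R}^d.$$

Fix $B\succeq0$ of trace 1, and put $x_p=(f_p^\top Bf_p)^{1/2}$. For $v\sim N(0,B)$, we have $E|\langle f_p,v\rangle|=\sqrt{2/\pi}\,x_p$ and $E\|v\|\le1$. Hence $\sum_{p\in M}x_p\le\sqrt{\pi\gamma|M|}$. Taking $M$ to be the $j$ points with the largest $x_p$ shows that the $j$-th largest value satisfies $x_{(j)}^2\le\pi\gamma/j$.

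Let $\mathcal W=\{w\in[0,1]^X:|w|\ge(1-\eta)n\}$. Removing total weight $\eta n$ from the largest values gives $w\in\mathcal W$ with
$$\sum_pw_p\,f_p^\top Bf_p=\int_{\eta n}^nx_{(\lceil u\rceil)}^2\,du\le\pi\gamma\ln(1/\eta).$$
The left side is bilinear in $(w,B)$, and both range over compact convex sets. By the minimax theorem, a single $w\in\mathcal W$ works for all $B$. That is, $\|\sum_pw_pf_pf_p^\top\|\le\pi\gamma\ln(1/\eta)$. The set $X'=\{p:w_p\ge1/2\}$ omits at most $2\eta n$ points and has the required bound. $\square$

**Proof of Lemma 9.** Let $n=m_i$. For weights $0\le w'\le w$ with $w'\notin\{0,w\}$, expanding the definition gives
$$A(w)=A(w')+A(w-w')+\frac{|w'||w|}{|w|-|w'|}(\overline{w'}-\overline w)(\overline{w'}-\overline w)^\top.$$
Hence, for all nonzero $w'\le w$,
$$A(w')\preceq A(w),\qquad(\overline{w'}-\overline w)(\overline{w'}-\overline w)^\top\preceq\Big(\frac1{|w'|}-\frac1{|w|}\Big)A(w).\tag{3}$$

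Let $G_0$ minimize $\Lambda=\|A(G_0)\|$ among subsets of $P_i$ of size at least $(1-\alpha')n$. Then $\Lambda\le\|A(G)\|$.

*Initialization.* Every point of $G_0$ is within $\sqrt\Lambda$ of $\overline{G_0}$. Since $G_0$ is a strict majority, each coordinate of $x$ lies within the range of that coordinate on $G_0$. Thus $\delta(x,\overline{G_0})\le\sqrt{d\Lambda}$ and $r_0\le2\sqrt{d\Lambda}$.

The points within $r_0$ of $x$ form a competitor of $G_0$, so $\Lambda\le nr_0^2$. They also include a point of $G_0$. Therefore all of $G_0$ lies within $r_0+2\sqrt\Lambda\le3\sqrt n\,r_0$ of $x$. So the initial weights equal 1 on $G_0$, and
$$\|A(w)\|\le9n^2r_0^2\le36n^2d\Lambda.$$

*Safe weights.* Call $w$ *safe* if $\sum_{p\in G_0}(1-w_p)\le\sum_{p\in P_i\setminus G_0}(1-w_p)$. The initial weights are safe.

Let $w$ be safe, and let $w'$ be its restriction to $G_0$. Put $b=|P_i\setminus G_0|\le\alpha'n$, and let $z\le b$ be the weight removed outside $G_0$. Then
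$$|w'|\ge n-2b\ge\xi n,\qquad1-\frac{|w'|}{|w|}\le\frac{b-z}{n-2z}\le\frac bn\le\alpha'.\tag{4}$$

*If $w$ is safe and $\|A(w)\|>8\Lambda/\xi$, then $w^+$ is safe.* Write $A=A(w)$ and
$$\sigma_p=\|A^h(p-\overline w)\|^2,\qquad\Psi=\sum_pw_p\sigma_p=\operatorname{tr}A^{2h+1},\qquad\tilde\Psi=\sum_pw_p\tau_p.$$
By Hölder's inequality, $\operatorname{tr}A^{2h}\le\Psi\,(d/\Psi)^{1/(2h+1)}\le2\Psi/\|A\|$. Using (3) and (4),
$$\begin{aligned}\sum_{p\in G_0}w_p\sigma_p&=\operatorname{tr}\big(A^{2h}A(w')\big)+|w'|\,\|A^h(\overline{w'}-\overline w)\|^2\\&\le\Lambda\operatorname{tr}A^{2h}+\alpha'\Psi\le\Big(\frac\xi4+\alpha'\Big)\Psi=\frac{1-6\epsilon_1}2\,\Psi.\end{aligned}$$
Since $(1+\epsilon_1)(1-6\epsilon_1)\le(1-\epsilon_1)(1-4\epsilon_1)$, it follows that $\sum_{p\in G_0}w_p\tau_p\le\frac12(1-4\epsilon_1)\tilde\Psi$.

Now increase $u$ continuously from 0 to its chosen value. A point $p$ loses weight at rate $w_p\tau_p$ until its weight vanishes. The total rate is at least the current weighted sum of the $\tau_p$, which is at least $(1-4\epsilon_1)\tilde\Psi$. So $G_0$ accounts for at most half of the loss at all times. Hence $w^+$ is safe, and by (4) the algorithm accepts it.

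*Progress.* Consider an accepted update, and let $(\lambda_j,v_j)$ be orthonormal eigenpairs of $A^+=A(w^+)\preceq A$. Jensen's inequality gives $v_j^\top A^{2h}v_j\ge(v_j^\top Av_j)^{2h}\ge\lambda_j^{2h}$. Therefore
$$\operatorname{tr}(A^+)^{2h+1}\le\operatorname{tr}(A^{2h}A^+)\le\sum_pw_p^+\sigma_p\le\frac{(1-4\epsilon_1)(1+\epsilon_1)}{1-\epsilon_1}\Psi\le(1-2\epsilon_1)\Psi.$$
Initially $\Psi\le(36m^2d^2\Lambda)^{2h+1}$, so $R$ accepted updates give $\|A(w)\|\le\Lambda$. Consequently some iterate has $\|A(w)\|\le8\Lambda/\xi$, and the first such iterate $w^\circ$ is safe.

*Error.* The final weights satisfy $w\le w^\circ$ and $|w|\ge\xi n$. Consider the sequence
$$w,\quad w^\circ,\quad w^\circ\text{ restricted to }G_0,\quad G_0,\quad G_0\cap G,\quad G.$$
Each term has total weight in $[\xi n,n]$. Of any two consecutive terms, one dominates the other, and its matrix $A(\cdot)$ has norm at most $8\|A(G)\|/\xi$. By (3), consecutive means are at squared distance at most
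$$\Big(\frac1{\xi n}-\frac1n\Big)\frac{8\|A(G)\|}\xi=\frac{16\,\alpha'\|A(G)\|}{\xi^2n}.$$
The triangle inequality over the five steps proves the lemma. $\square$

**Proof of Theorem 2.** By the Johnson–Lindenstrauss lemma and a union bound, Gaussian sketches $\Pi$ with $O(\epsilon_1^{-2}\log(mR))$ rows make all the at most $mR$ estimates accurate with probability at least $1-1/m$. Each row of $\Pi A(w)^h$ takes $h$ matrix–vector products, each computed from the points in time $O(m_id)$. The value $u$ is found by sorting the scores. Summing over rounds and clusters gives time $\tilde O(md/\xi^3)$.

Apply Lemma 8 to $X=P_i^*$, and let $G=X'\cap P_i$. Then $|G|\ge|Q_i|-2\eta|P_i^*|$. Since $|P_i^*|\le2m_i$, we obtain both $|G|\ge(1-\alpha')m_i$ and $|G|\ge(1-\alpha')|P_i^*|$. Also
$$A(G)\preceq\sum_{p\in X'}(p-c_i^*)(p-c_i^*)^\top,$$
so $\|A(G)\|\le2\pi\ln(1/\eta)\gamma(P_i^*)$. Lemma 5 gives $|P_i^*|\,\delta^2(\overline G,c_i^*)\le2\alpha'\gamma(P_i^*)$. Together with Lemma 9,
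$$\begin{aligned}|P_i^*|\,\delta^2(c_i,c_i^*)&\le4m_i\,\delta^2(c_i,\overline G)+2|P_i^*|\,\delta^2(\overline G,c_i^*)\\&\le\big(3200\pi\,\xi^{-2}\ln(1/\eta)+4\big)\alpha'\gamma(P_i^*)\le\rho_2\gamma(P_i^*).\end{aligned}$$
Summing over $i$ and using Lemmas 1 and 5 gives $\delta^2(P,C)\le\mathrm{OPT}_k+\rho_2D$. The last claim follows from Corollary 1 and $\ln(1+\rho_2)\le\rho_2$. $\square$

## A.4 MISSING PROOFS IN SECTION 5

**Proof of Lemma 10.** Split each $P_i^*$ optimally into at most two parts. For a part $M\subseteq P_i^*$, choose $q\in M$ uniformly and let $z_M=c_i+\omega(q-c_i)\in Y$. Expanding the square gives
$$E[\delta^2(M,z_M)]=(1+\omega^2)\,\delta^2(M,c_i)-2\omega|M|\,\delta^2(\overline M,c_i).$$
By Lemma 1, the terms $|M|\,\delta^2(\overline M,c_i)$ sum over all parts to $W-(\mathrm{OPT}_k-\Gamma)$, which is at least $\Gamma$. Hence the set $Z$ of all the $z_M$ has expected cost at most $(1+\omega^2)W-2\omega\Gamma$, and some outcome attains this bound. $\square$

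**Proof of Theorem 3.** (a) Start from the output of Algorithm 1 if $\alpha\le1/8$, and from that of Algorithm 2 otherwise. Its cost is at most $F=\mathrm{OPT}_{2k}+(1+\rho)D$. Run Algorithm 3 with $\omega=1$ and $s=\lceil\rho/\epsilon\rceil$. By Lemma 2, $Y$ contains at most $2k$ points of cost at most $U=(1+1/s)\mathrm{OPT}_{2k}$. Lemma 3 with $\lambda=1/(1+\rho)$ bounds the final cost by
$$\mathrm{OPT}_{2k}+D+\frac{1-\lambda}s\,\mathrm{OPT}_{2k}\le\Big(1+\frac\rho s\Big)\mathrm{OPT}_k\le(1+\epsilon)\mathrm{OPT}_k.$$
There are at most $m^s$ candidates, which gives the running time. The bound on $t$ for $\alpha\le1/20$ follows from (2).

(b) Start from the output of Algorithm 2. By Theorem 2, its cost is at most $W$, and
$$W\le\mathrm{OPT}_k+\rho_2\Gamma\le(1+\rho_2)\mathrm{OPT}_k.$$
Run Algorithm 3 with $s=1$, $\omega=2\rho_2/\beta$ and $t=\lceil\beta k\rceil$. Apply Lemmas 3 and 10 with $F=W$ and $\lambda=1-\beta/4\ge e^{-\beta/2}$. The final cost is at most
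$$W+\frac\beta4(\omega^2W-2\omega\Gamma)=W-\rho_2\Gamma+\frac{\rho_2^2}\beta W\le\Big(1+\frac{\rho_2^2(1+\rho_2)}\beta\Big)\mathrm{OPT}_k.$$
Each of the at most $k$ greedy steps evaluates at most $km$ candidates, in time $O(md)$ each. $\square$

## A.5 MISSING PROOFS IN SECTION 6

**Proof of Lemma 11.** Consider a nonempty cluster $X$ consisting of $h$ whole cores and $t$ edge points. Let $d_v\le3$ be the number of its edges incident to $v$, so that $\sum_vd_v^2\le6t$. Its cost is $t/2-g(X)$, where
$$g(X)=\frac{\|\sum_{p\in X}p\|^2}{|X|}-hN=\frac{hN^2+N\sum_{v:\,e_v\in X}d_v+\frac14\sum_vd_v^2}{hN+t}-hN.$$
We bound $g(X)$ in three cases, using $N\ge6$.

- If $h=0$, then $g(X)\le3/2$.
- If $h=1$ with core $u$, then $g(X)=\big(N(d_u-t)+\frac14\sum_vd_v^2\big)/(N+t)$. When $t=d_u$, this equals $\phi(d_u)$, which proves the formula for canonical partitions. When $t>d_u$, the numerator is at most $-(N-\frac32)(t-d_u)+\frac92\le0$. In both cases $g(X)\le\phi(d_u)$.
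- If $h\ge2$, then $\|\sum_{p\in X}p\|^2\le hN^2+3hN+\frac32t\le(N+3)|X|$. Hence $g(X)\le3-(h-1)N\le\frac32(1-h)$.

Now partition $P$ by nearest center in $C$, keeping identical points together. A cluster containing two points at distance at least $10n$ costs at least $50n^2$. So no cluster contains a point of a pair together with a point outside that pair. If $j$ pairs are merged, they cost $2j$ in total, and the graph points occupy at most $n+r+j$ clusters.

Give an edge to its endpoint $u$ if it lies in a cluster whose only core is $u$. Orient the other edges arbitrarily. Since $\phi$ is nonnegative and increasing, the three cases give
$$\sum_Xg(X)\le\Phi(o)+\frac32\sum_X(1-h_X)\le\Phi(o)+\frac32(r+j),$$
where $X$ ranges over the clusters of graph points and $h_X$ is the number of cores in $X$. The total cost is therefore at least $|E|/2-\Phi(o)-\frac32(r+j)+2j\ge|E|/2-\Phi(o)-\frac32r$. $\square$

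**Proof of Lemma 12.** Given a cut, give every cut edge to its endpoint on the right, and orient the uncut edges arbitrarily. A left vertex can be mixed only by receiving an uncut edge. A right vertex can be mixed only by missing an uncut edge incident to it. Each uncut edge thus accounts for at most one mixed vertex.

Given an orientation, put the vertices with $a_v=0$ on the left and those with $a_v=3$ on the right. Both sets are independent. Insert the mixed vertices one at a time, each on the side containing fewer of its already placed neighbors. Each insertion creates at most one uncut edge. $\square$

**Proof of Theorem 4.** Let $c=\epsilon_0/(140N_0)$ and $\Phi^*=\max_o\Phi(o)$. Lemma 11 with $r=0$ shows that $\mathrm{OPT}_k=|E|/2-\Phi^*\le3n/4$, and that a canonical partition is optimal. Corresponding graph clusters of two canonical partitions share at least $N$ points and have at most $N+3$ points each. Since $N/(N+3)\ge1-\alpha$, the predictor satisfies the promise.

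We have $r\le3c\alpha n\le n$, and merging $r$ pairs shows that $\mathrm{OPT}_{k-r}\le\mathrm{OPT}_k+2r\le3n$. An algorithm as in the theorem would therefore return cost at most $\mathrm{OPT}_k+2r+3c\alpha n<50n^2$. By Lemma 11, we would obtain an orientation $o$ with
$$\Phi(o)\ge\Phi^*-\tfrac72r-3c\alpha n\ge\Phi^*-14c\alpha n.$$

The quantity $\kappa_a=\frac a{N+3}-\phi(a)$ vanishes for $a\in\{0,3\}$, and
$$\kappa_2=\frac{N-1}{2(N+2)(N+3)}\ge\frac1{5N},\qquad\kappa_1=\Big(1+\frac1{N+1}\Big)\kappa_2.$$
Hence an orientation with $b$ mixed vertices satisfies $b\kappa_2\le\frac{|E|}{N+3}-\Phi\le b\kappa_1$.

Let $b^*\le n$ be the minimum number of uncut edges, and let $b$ be the number of mixed vertices of $o$. By Lemma 12, $\frac{|E|}{N+3}-\Phi^*\le b^*\kappa_1$. Thus $b\kappa_2\le b^*\kappa_1+14c\alpha n$. Since $\alpha N\le N_0$,
$$b\le b^*+\frac n{N_0}+70cN_0n\le b^*+\epsilon_0n.$$
Lemma 12 now gives a cut within $\epsilon_0n$ edges of the maximum, which is NP-hard to find. $\square$

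**Proof of Proposition 1.** Let $\ell=kq^2$. For $y\in[q]^\ell$, let $x(y)\in\{0,1\}^\ell$ indicate the coordinates of $y$ that equal 1. Let $P_i$ consist of the points $(x(y),\sqrt k\,e_i)\in\mathbb{R}^{\ell+k}$, one for each $y$.

The matrix $A(P)$ has eigenvalue $m$ with multiplicity $k-1$, and its other nonzero eigenvalues equal $m\alpha(1-\alpha)$. The saving of a $k$-partition $T$ over a single cluster is the trace of
$$\sum_i|T_i|(\overline{T_i}-\overline P)(\overline{T_i}-\overline P)^\top.$$
This matrix has rank at most $k-1$ and is dominated by $A(P)$, so the saving is at most $m(k-1)$. The partition $(P_1,\dots,P_k)$ attains this value and is therefore optimal.

In each coordinate, the algorithm of Nguyen et al. (2023) averages the $(1-\alpha)m_i$ values of least 1-means cost. In each of the first $\ell$ coordinates, these values are exactly the zeros. The algorithm thus returns the centers $(0,\sqrt k\,e_i)$, whose cost is $m\alpha\ell$. Since $\alpha^2\ell=k$,
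$$\mathrm{OPT}_1=m\alpha(1-\alpha)\ell+m(k-1)=m\alpha\ell-m.\qquad\square$$
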